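# The Algorithmic Markov Condition Identifies Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithmic Markov condition (AMC) postulates that true causal mechanisms share no information. It motivates several methods for finding hidden confounders, but what it determines in their presence has not been known. We settle this for categorical and linear Gaussian networks with typical rational parameters, against competing explanations with arbitrary computable mechanisms. From one observational distribution, the AMC identifies an explicit reduction of the true network. If every direct effect is identifiable given the graph, the reduction is the network itself: we recover every edge, every orientation, and every maximal set of variables with a common confounder. No sparsity, pure children or equal variances are needed. The result is sharp, since on an open set of categorical parameters the verdicts of the AMC depend on the reduction alone. Although Kolmogorov complexity is incomputable, the reduction can be computed from the distribution using greatest common divisors.

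## 1 INTRODUCTION

Two variables may be dependent because one causes the other, or because they have a hidden common cause. With unrestricted mechanisms, both explanations fit the same distributions, so choosing between them takes a further principle. The algorithmic Markov condition [Janzing and Schölkopf, 2010] is such a principle. It keeps only those explanations whose mechanisms are algorithmically independent.

Kaltenpoth and Vreeken [2023] extended the AMC to latent variables, with the aim of discovering a network over both the observed $X$ and the hidden $Z$. Their identifiability theorem concerns a sparse linear Gaussian class and rests on covariance constraints. For the AMC itself they state only a one-sided guarantee, and they note that confounders may be missed. Moreover, their detection criterion $K(P(X,Z))<K(P(X))$ cannot hold by more than a constant, because a marginal is computable from the joint distribution. This leaves their central question open: which part of a confounded network does the AMC determine?

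We answer this question. A network can always explain the data with independent mechanisms if it has enough edges and confounders to re-run the true ones. We prove a converse. In any model, certain interventional distributions can be computed both from $P(X)$ and from a few of the mechanisms. For a network that lacks the necessary structure, these distributions contain a large common integer factor that no single mechanism can account for. Its mechanisms must then share a constant fraction of the bits of the true parameters.

It follows that the AMC identifies a reduction $G^\dagger$ of the true network $G$ (Theorem 3 and Corollary 4), and that in general it identifies nothing more (Theorem 5). We also show how to compute $G^\dagger$ (Theorem 7). All proofs are in the appendix.

## 2 THEORY

We begin with the setting and the graphical notions. We then formalize the AMC and state what it does and does not identify.

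### 2.1 PROBLEM SETTING

Let $V=\{1,\dots,m\}$ index the observed variables. A *network* $G$ is a DAG on $V$ and finitely many latent nodes, called confounders. Each confounder has no parents and at least two children. We write $\mathrm{pa}_G(v)$ for the *observed* parents of $v$, and $\mathrm{pa}_G(R)=\bigcup_{v\in R}\mathrm{pa}_G(v)$.

The *scope* $\mathrm{sc}_G(u)$ is $\{u\}$ if $u$ is observed, and the set of children of $u$ if it is latent. A *face* is a subset of a scope. As in Evans [2016], we do not distinguish networks with the same faces and the same edges within $V$. Candidate networks are written with one confounder per maximal face of size at least two, so there are finitely many.

The true mechanisms come from one of two families.

* **Categorical.** Observed variables take values in $\{1,\dots,k\}$ with $k\ge2$, and each confounder has finitely many states, at least two. The parameter $\theta_u$ lists the free entries of the strictly positive probability table of node $u$.
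* **Linear Gaussian.** Each node is a linear function of its parents plus independent centered Gaussian noise. The parameter $\theta_u$ lists its coefficients and its positive noise variance.

Kolmogorov complexity requires finitely described mechanisms, so we write $\theta_u=a_u/q_u$ with an integer vector $a_u$ and an integer $q_u>0$. Let $y\in\mathbb Z^t$ list all these integers, each of absolute value at most $2^n$. With $K$ denoting prefix complexity, we call $y$ *$d$-typical* if

$$K(y)\ge tn-d .$$

By counting, all but a fraction $O(2^{-d})$ of the admissible $y$ are $d$-typical. Throughout, $G$ and the alphabets are fixed, $n$ grows, and constants may depend on the fixed objects.

**Problem Statement.** *Given only the distribution $P=P(X)$ generated by a typical $y$, determine which networks explain $P$ with independent mechanisms, and recover from them as much of $G$ as possible.*

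### 2.2 STRUCTURE OF LATENT CONFOUNDING

A *split* of $R\subseteq V$ is a partition $R=D\sqcup D'$ such that no face meets both parts. A set is *connected* if it has no split into nonempty parts.

A *$v$-tree* is a connected set containing $v$ in which every node has a directed path to $v$ inside the set. Unions of $v$-trees are $v$-trees, so there is a largest one, $\langle v\rangle$. We call a network *reduced* if $\langle v\rangle=\{v\}$ for all $v$.

Reduced networks are those whose latent projection is arid [Shpitser et al., 2018]. Equivalently, every direct effect $P(X_v\mid \mathrm{do}(X_{\mathrm{pa}(v)}))$ is identifiable given the graph [Shpitser and Pearl, 2006]. They include the front-door graph and every network, however dense, in which no variable shares a confounder with one of its ancestors.

**Definition (Reduction).** The network $G^\dagger$ has parent sets $\mathrm{pa}_G(\langle v\rangle)\setminus\langle v\rangle$. Its faces are the subsets of the sets

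$$\mathrm{sc}^\dagger(u)=\{v:\langle v\rangle\cap \mathrm{sc}_G(u)\neq\emptyset\},\qquad u\text{ a node of }G .$$

Thus $v$ receives directly everything that entered $\langle v\rangle$. The new parents are ancestors in $G$, so $G^\dagger$ is acyclic.

**Definition (Emulation).** For networks $G,H$ and a node $u$ of $G$, let

$$N_u=\{v\in V: G\text{ has a directed path from }u\text{ to }v\text{ with no node in }\mathrm{pa}_H(v)\},$$

where paths of length zero count. We say that $H$ *emulates* $G$, written $G\preceq H$, if every $N_u$ is a face of $H$.

The set $N_u$ consists of the variables that need the true mechanism of $u$ to compute their value from their parents in $H$. Emulation asks that one node of $H$ can supply it to all of them.

**Proposition 1 (The Least Reduced Emulator).** *The network $G^\dagger$ is reduced and emulates $G$, and it equals $G$ if $G$ is reduced. Let $H$ be any reduced network that emulates $G$. Then every face of $G^\dagger$ is a face of $H$. For every edge $p\to v$ of $G^\dagger$ within $V$, either $H$ has this edge or $\{p,v\}$ is a face of $H$.*

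### 2.3 ALGORITHMIC MODEL OF CAUSALITY

We place no parametric restriction on competing explanations. A *model of $P$ on $H$* is a tuple $s=(s_j)$ of programs, one for each node of $H$. Each program reads the values of its parents and its own fair coins, and writes the value of its node. Latent values are arbitrary bit sequences, and real numbers are read and written in binary. When run together, the programs must succeed almost surely and produce $X\sim P$. Define

$$\Delta(s)=\sum_jK(s_j)-K(s),\qquad \Delta(H;P)=\min_s\Delta(s),\qquad L(H;P)=\min_s\sum_jK(s_j).$$

Both minima are infinite if there is no model.

The extended AMC of Kaltenpoth and Vreeken [2023] requires the complexities of the mechanisms to sum to $K(P(X,Z))$. Since $P(X,Z)$ is computable from $s$, shortest programs for such mechanisms have $\Delta(s)=O(1)$. A large value of $\Delta(H;P)$ therefore means that *every* explanation of $P$ on $H$ violates the AMC.

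**Proposition 2 (Emulation Costs Nothing).** *If $G\preceq H$, then for every $P$,*

$$\Delta(H;P)\le\Delta(G;P)+O(1),\qquad L(H;P)\le L(G;P)+O(1).$$

In particular, $H^\dagger$ always explains the data at least as well as $H$ does.

### 2.4 IDENTIFIABILITY

Our main result is the converse.

**Theorem 3 (The AMC Does Not Miss Confounders).** *Fix any network $G$ and either family. For every sufficiently small $c>0$ and all large $n$, let $P$ be generated by a $d$-typical $y$ with $d\le cn$. Then for every network $H$:*

*(a) if $G\preceq H$, then $\Delta(H;P)\le d+O(\log n)$;*

*(b) if $G\not\preceq H^\dagger$, then $\Delta(H;P)\ge 3cn$.*

We say that the AMC *accepts* $H$ if $\Delta(H;P)\le 2cn$. Any threshold in the gap would serve equally well. A reduced network is accepted exactly when it emulates $G$. In particular, if $G$ has any confounder, then every DAG over $X$ alone is rejected.

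**Corollary 4 (Identifiability).** *Among the accepted reduced networks, take those with the fewest faces, and among these take one with the fewest edges. The result is unique and equals $G^\dagger$. If $G$ is reduced, it equals $G$.*

**Remark (Shortest Descriptions).** If $d+K(y\mid P)=o(n)$, the accepted reduced networks are also exactly those with $L(H;P)=K(P)+o(n)$. When $d=o(n)$, this condition holds for all reduced Gaussian networks in which any two confounders share at most one child.

### 2.5 LIMITS OF THE AMC

Theorem 3 leaves undecided the non-reduced $H$ with $G\preceq H^\dagger$ but $G\not\preceq H$. Such a network may fail to fit $P$ at all, for instance by violating an instrumental inequality. For weak dependencies, however, all of them are accepted.

Call a mechanism *neutral* if it ignores its parents and is uniform or, in the Gaussian family, standard normal.

**Theorem 5 (The AMC Identifies Nothing More).** *For every categorical $G$ there is a neighborhood of the neutral parameter, independent of $n$, on which Theorem 3(a) holds for all $H$ with $G\preceq H^\dagger$. For typical parameters in this neighborhood,*

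$$H\text{ is accepted}\iff G\preceq H^\dagger .$$

*The set of accepted networks then depends only on $G^\dagger$, and it contains every $H$ with $H^\dagger=G^\dagger$.*

### 2.6 FINITE PRECISION

Like the AMC itself, Theorem 3 concerns the exact distribution. The same criterion holds at fixed precision when mechanisms are complex because they vary with a covariate.

Let $G$ be categorical with $\ell$ nodes. Give each node two fixed rational parameters $\theta_u^0,\theta_u^1$ and a string $b_u\in\{0,1\}^n$. All programs may read an observed index $i$, uniform on $\{1,\dots,n\}$. Let $P_i$ be the law of $X$ when each node $u$ uses $\theta_u^{b_u(i)}$.

**Proposition 6 (Approximate Models).** *For parameters outside a proper algebraic subset there are $\varepsilon,c>0$ such that the following holds for large $n$, whenever $K(b)\ge \ell n-d$ and $d\le cn$.*

*(a) If $G\preceq H$, some exact model on $H$ has $\Delta(s)\le d+O(\log n)$ and $\sum_jK(s_j)\le \ell n+O(\log n)$.*

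*(b) If $G\not\preceq H^\dagger$, every model on $H$ that is within total variation $\varepsilon$ of each $P_i$ has $\Delta(s)\ge3cn$ and $\sum_jK(s_j)\ge \ell n+cn$.*

This precision is reached with high probability from $O(n\log n)$ samples.

## 3 THE ALGORITHM

We return to the setting of Theorem 3 and replace Kolmogorov complexity by a computable test.

### 3.1 IDENTIFIED EXPERIMENTS

Fix a candidate $H$ and a topological order of it. Let $\mu$ be the uniform or the standard normal law, according to the family. We define the *reachable* sets $R$, together with densities $\varphi_R$ with respect to $\mu^V$. Start with $V$ and $\varphi_V=dP/d\mu^V$, and apply two rules.

1. **Deletion.** If $v\in R$ has no child in $R$, then $R\setminus v$ is reachable, with $\varphi_{R\setminus v}=\int\varphi_R\,d\mu(x_v)$.
2. **Splitting.** If $R=D\sqcup D'$ is a split, then $D$ is reachable, with $\varphi_D=\prod_{v\in D}p_v$. Here $p_v$ is the conditional density, under $\varphi_R$, of $x_v$ given $x_{V\setminus R}$ and the predecessors of $v$ in $R$.

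These are the rules of Tian and Pearl [2002]. A set reached in several ways is counted once for each way. Write $\Phi_R$ for the law with density $\varphi_R$. Under it, the coordinates outside $R$ are independent with law $\mu$. A split satisfies $\varphi_R=\varphi_D\varphi_{D'}$.

The *quantities* of $R$ are the probabilities of $\Phi_R$ in the categorical case. In the Gaussian case they are the entries and the determinant of its covariance matrix. Let $\Gamma_R$ be the absolute value of the product of the numerators and denominators, in lowest terms, of the nonzero quantities.

A family of reachable sets is *separated* if no scope of $H$ meets all its members.

### 3.2 DISCOVERING THE CAUSAL NETWORK

> **Algorithm 1.** *Input:* $P$ and $n$.
>
> Keep each reduced network $H$ that passes both of the following tests.
>
> **(I)** For all $v$ and all $w\notin\mathrm{pa}_H(v)\cup\{v\}$, the variables $X_w$ and $X_v$ are independent under $\Phi_{\{v\}}$.
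>
> **(II)** Every separated family has $\gcd(\Gamma_{R_1},\dots,\Gamma_{R_p})\le2^{n/2}$.
>
> Return the kept network with the fewest faces and, subject to that, the fewest edges.

**Theorem 7 (Correctness).** *Under the assumptions of Theorem 3, Algorithm 1 keeps exactly the accepted reduced networks and returns $G^\dagger$.*

### 3.3 COMPLEXITY

For fixed $G$, the algorithm performs a bounded number of arithmetic operations and gcd computations on $O(n)$-bit integers. Its running time is thus polynomial in $n$, although the exhaustive search is impractical for large $m$. Given a bound $O(n)$ on their bit length, the entries of $P$ can be recovered with high probability by rounding estimates from $2^{O(n)}$ samples.

## 4 RELATED WORK

Algorithmic independence of mechanisms was introduced by Janzing and Schölkopf [2010] and developed by Lemeire and Janzing [2013]. For special families, Janzing et al. [2009] and Janzing and Steudel [2010] show that a wrong causal direction forces algorithmic dependence.

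The closest work is that of Kaltenpoth and Vreeken [2019, 2023], who proposed comparing confounded and unconfounded models by description length. They also observed that omitting a confounder can make the observed parameters dependent. Que et al. [2026] give a recent code-length method. We know of no earlier theorem that identifies a confounded network from the AMC against unrestricted computable competitors.

Methods based on conditional independences or nested constraints identify equivalence classes [Spirtes et al., 2000, Richardson et al., 2023]. These classes do not distinguish one confounder of three variables from three pairwise confounders. More can be identified by restricting the competing models to be linear [Ng et al., 2024, Asiaee et al., 2026], or by using several environments [Karlsson and Krijthe, 2023, Mameche et al., 2024, Nanavati et al., 2026]. Proposition 6 builds on the idea, from the latter works, that confounding couples mechanism shifts. Theorem 3 uses no environments.

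Several of our tools are borrowed.

* The sets $\langle v\rangle$ are the closures of Shpitser et al. [2018]. Their maximal arid projection differs from our reduction. For an edge between two variables with a common confounder, it keeps the edge, whereas ours keeps the confounder.
* Lemma 8 is the identification result of Tian and Pearl [2002]. We include a proof that covers singular mechanisms.
* Lemma 9 follows from the inequality of Han [1978] and is close to the common-ancestor bounds of Steudel and Ay [2015].
* The proof of Theorem 5 adapts the perturbation of the uniform distribution in Evans [2018] and the spanning-tree parities in Evans [2021]. It must in addition control which mechanism holds which parameter.

## 5 EXAMPLES

Consider the Gaussian network $X_1\leftarrow Z\to X_2$, with $\mathrm{Var}(Z)=w/q_Z$. Let $X_1$ have loading $a/q_1$ and noise variance $e/q_1$. Then

$$\mathrm{Var}(X_1)=\frac{F}{q_1^2q_Z},\qquad F=a^2w+e\,q_1q_Z .$$

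The network $X_1\to X_2$ fits $P$ exactly. But $F$ appears both in the variance of $X_1$ and in the denominator of the regression coefficient of $X_2$ on $X_1$. The two mechanisms share this integer, so the network is rejected.

The table gives further cases, with braces denoting the children of a confounder.

| True network | Identified network |
|---|---|
| $1\to2$ | the same |
| $\{1,2,3\}$ | the same |
| $\{1,2\},\{2,3\},\{1,3\}$ | the same |
| $1\to2\to3$, $\{1,3\}$ | the same |
| $1\to2$, $\{1,2\}$ | $\{1,2\}$ |
| $1\to2\to3$, $\{2,3\}$ | $1\to2$, $1\to3$, $\{2,3\}$ |

## 6 DISCUSSION AND CONCLUSION

For typical rational mechanisms, the AMC identifies the reduction of the causal network from a single distribution, and in general it identifies no more. It never misses a confounder. On the other hand, by Proposition 2 it never requires an edge between two variables that share one. Parametric results that recover such edges, including Theorem 2 of Kaltenpoth and Vreeken [2023], do so by restricting the competing mechanisms, and our results do not subsume them.

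Our guarantees are asymptotic. Theorem 3 uses typical denominators as well as typical numerators, and we make no claim for parameters on a common fixed grid. It remains open whether Theorem 5 has a Gaussian analogue, and whether an efficient score can attain Corollary 4.

## A APPENDIX: PROOFS

### A.1 REDUCTION AND EMULATION

We use two facts about reachable sets.

First, every reachable set containing $v$ contains $\langle v\rangle$. Indeed, a deletion cannot remove a node of $\langle v\rangle\setminus v$, and a split cannot cut a connected set.

Second, $\langle v\rangle$ is reachable. A minimal reachable set containing $v$ is connected and has $v$ as its only childless node, so it is a $v$-tree.

*Proof of Proposition 1.* If $G$ is reduced, then $G^\dagger=G$ by definition.

In general, follow a path of $G$ that avoids $\mathrm{pa}_{G^\dagger}(v)$ backwards from $v$. Its observed nodes all lie in $\langle v\rangle$. Hence $N_u\subseteq\mathrm{sc}^\dagger(u)$ for $H=G^\dagger$, and so $G\preceq G^\dagger$.

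*The reduction is reduced.* Let $C$ be a $v$-tree of $G^\dagger$. We show by induction that every $G$-reachable set containing $v$ contains $C$. Suppose $C\subseteq R$ with $R$ reachable, so that $\langle w\rangle\subseteq R$ for all $w\in C$. Each node of $C\setminus v$ has a $G$-child in one of these sets, so it cannot be deleted. If $w,w'\in C$ share a face of $G^\dagger$, then $\langle w\rangle\cup\langle w'\rangle$ is connected in $G$, so no split separates them. This completes the induction, and gives $C\subseteq\langle v\rangle$. But $v$ has no $G^\dagger$-parent in $\langle v\rangle$, so $C=\{v\}$.

*Minimality.* Let $H$ be reduced with $G\preceq H$, and let $C=\langle v\rangle$ in $G$. We claim that $\mathrm{pa}_H(v)\cap C=\emptyset$.

Let $C'$ be the set of nodes of $C$ with a directed $H$-path to $v$ inside $C$. For a node $u$ of $G$ whose scope meets $C$, let $N'_u$ be the set of nodes at which a directed $G$-path from $u$, running inside $C\cup\{u\}$, first meets $C'$. This set is nonempty because $v\in C'$. Any $H$-parent in $C$ of a node of $C'$ lies in $C'$. Therefore $N'_u\subseteq N_u$, and $N'_u$ is a face of $H$.

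Given an $H$-split of $C'$, color each such $u$ by the part containing $N'_u$. A confounder $u$ has the same color as each of its children $w\in C$, because $N'_w\subseteq N'_u$. Since $C$ is connected in $G$, all of $C$ has one color. Since $N'_w=\{w\}$ for $w\in C'$, one part of the split is empty. So $C'$ is a $v$-tree of $H$. This forces $C'=\{v\}$ and proves the claim.

The claim gives $\mathrm{sc}^\dagger(u)\subseteq N_u$, so faces of $G^\dagger$ are faces of $H$. It also shows that if $p\in\mathrm{pa}_{G^\dagger}(v)\setminus\mathrm{pa}_H(v)$, then $\{p,v\}\subseteq N_p$. ∎

*Proof of Proposition 2.* Let $s$ be a model on $G$. Assign each node $u$ of $G$ to a node $\pi(u)$ of $H$ whose scope contains $N_u$. The program $s'_j$ stores all $s_u$ with $\pi(u)=j$ and draws their coins. If $j$ is latent, it outputs these programs and coins.

An observed node $v$ now has the program and coins of every node in $T_v=\{u:v\in N_u\}$. Every $G$-parent of a node in $T_v$ lies in $T_v\cup\mathrm{pa}_H(v)$. So $v$ can recompute its original value from its parents in $H$, and by induction along $H$ all observed values are unchanged.

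Finally, $\sum_jK(s'_j)\le\sum_uK(s_u)+O(1)$, and $s$ can be read off from $s'$. ∎

### A.2 SHARED INFORMATION

The *experiment on $R$* runs a model with every observed node outside $R$ replaced by an independent draw from $\mu$. It uses only the programs whose scopes meet $R$.

**Lemma 8 (Identified Experiments).** *Suppose a model on $H$ produces a law $P$ with positive density. For every reachable $R$, the experiment on $R$ succeeds almost surely and has law $\Phi_R$.*

*Proof.* Assign a default value wherever a program fails, so that all mechanisms are total measurable maps. We use induction on the two rules. A deletion does not affect the inputs of the remaining nodes, so that case is immediate.

Consider a split $R=D\sqcup D'$. Let $U$ collect the latent parents and coins of $D$, and let $U'$ collect those of $D'$. These are independent. Reveal $X_{V\setminus R}$ first and then the nodes of $R$ in order, and write $h$ for the history so far. We maintain three statements.

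* In the experiment on $R$, the variables $U,U'$ are independent given $h$.
* One kernel $\alpha(dU\mid h)$ gives the conditional law of $U$ in both experiments, on $R$ and on $D$.
* The laws of $h$ in the two experiments have the same null sets.

If the next node $v$ is in $D$, its value is a function of $(h,U)$. Disintegrating the joint law of $(U,X_v)$ under $\alpha$ gives the same conditional law of $X_v$ in both experiments, and the same updated kernel. Conditional independence is preserved. By the hypothesis on $R$, this conditional law has the positive density $p_v$ for almost every $h$.

If the next node $v$ is in $D'$, its value is independent of $U$ given $h$ in both experiments. So $\alpha$ is unchanged, and conditional independence is again preserved. The conditional density of $X_v$ is $p_v>0$ in the first experiment and $1$ in the second.

Hence the experiment on $D$ has density $\prod_{v\in D}p_v$. The laws of $(h,U)$ in the two experiments have the same null sets, so the programs used still succeed almost surely. ∎

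**Lemma 9 (Common Information).** *Let $s=(s_1,\dots,s_r)$, and let $s_{-j}$ omit $s_j$. If $K(w\mid s_{-j})\le e$ for all $j$, then*

$$K(w)\le(r-1)\Delta(s)+re+O(1).$$

*Proof.* By the chain rule for prefix complexity [Li and Vitányi, 2009], the function $\kappa(A)=K(s_A,w)-K(w)$ is submodular up to $O(1)$. Writing $[j]=\{1,\dots,j\}$, we get

$$\kappa([r])-\kappa([r]\setminus j)\le\kappa([j])-\kappa([j-1])+O(1).$$

Summing over $j$ and rearranging gives

$$K(w)\le\sum_jK(s_{-j},w)-(r-1)K(s,w)+O(1).$$

Now use $K(s_{-j},w)\le\sum_{i\ne j}K(s_i)+e+O(1)$ and $K(s,w)\ge K(s)-O(1)$. ∎

From here on, $y$ is as in Theorem 3, $Y$ denotes the corresponding indeterminates, and $\eta=d+n/\log n$. We use two standard bounds.

* A nonzero polynomial of degree $e$ in $t$ variables has at most $eB^{t-1}$ zeros in a grid of side $B$ (Schwartz–Zippel).
* A nonzero $O(n)$-bit integer has $2^{O(n/\log n)}$ divisors [Hardy and Wright, 1979, Theorem 317]. Given the integer, any divisor can therefore be described with $O(n/\log n)$ bits.

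A nonconstant irreducible $F\in\mathbb Z[Y]$ *occurs* in a nonzero rational function if it divides its numerator or denominator in lowest terms.

**Lemma 10 (Arithmetic of Typical Points).** *Fix a nonzero $F\in\mathbb Z[Y]$.*

*(a) We have $F(y)\ne0$. If $F$ is nonconstant, then $K(F(y))\ge n-O(\eta)$.*

*(b) Suppose $F$ occurs in a fixed rational function $f$, and $f(y)=a/b$ in lowest terms. Then $F(y)$ divides $gab$ for some positive $O(n)$-bit integer $g$ with $K(g)=O(\eta)$.*

*(c) If a positive integer $g$ divides $F(y)$ and $K(g)=O(\eta)$, then $\log g=O(\eta)$.*

*Proof.* (a) By Schwartz–Zippel, zeros of $F$ in the box have complexity at most $(t-1)n+O(\log n)$, so $y$ is not a zero. Suppose $F$ involves $Y_j$. For the same reason, its leading coefficient in $Y_j$ does not vanish at $y$. Then $y_{-j}$ and $F(y)$ leave only $O(1)$ choices for $y_j$, and typicality gives the bound.

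(b) Write $f=A/B$ with coprime $A,B\in\mathbb Z[Y]$, and let $g=\gcd(A(y),B(y))$. Then $F(y)$ divides $A(y)=\pm ga$ or $B(y)=\pm gb$.

For each $j$, Gauss's lemma shows that $A,B$ are coprime in $\mathbb Q(Y_{-j})[Y_j]$. Clearing denominators in Bézout's identity gives a nonzero $C_j\in\mathbb Z[Y_{-j}]$ in the ideal $(A,B)$ of $\mathbb Z[Y]$. So $g$ divides $C_j(y_{-j})\neq0$, and $K(g\mid y_{-j})=O(n/\log n)$. The tuple $y$ has $\Delta(y)\le d+O(\log n)$, so Lemma 9 gives $K(g)=O(\eta)$.

(c) Let $\rho$ be the density, in the box, of the points at which $g$ divides $F$. Since $y$ is such a point, typicality gives $\rho\ge2^{-O(\eta)}$. Let $e=\deg F$ and $B=\lceil2^t(e+1)/\rho\rceil$. For small $c$ we have $B\le 2^n$.

By averaging, some cube $y_0+[B]^t$ contains more than $eB^{t-1}$ of these points. No nonzero polynomial of degree at most $e$ vanishes on all of them. So the matrix that evaluates the monomials in $Y-y_0$ of degree at most $e$ at these points has full column rank. It has a nonzero maximal minor $M$, with $|M|\le B^{O(1)}$.

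By Cramer's rule, $g$ divides $M$ times every coefficient of $F(y_0+\cdot)$. The top-degree coefficients are those of $F$, so $g\le B^{O(1)}$. ∎

The formulas of Section 3.1 make sense for every admissible $\theta$, whether or not $H$ fits the resulting distribution. They express each quantity as a rational function of $\theta$, and hence of $Y$.

**Lemma 11 (Common Divisors).** *Let $H$ have $r$ nodes, let $R_1,\dots,R_p$ be reachable, and let $\gamma=\gcd_i\Gamma_{R_i}$.*

*(a) If one irreducible $F$ occurs in a quantity of every $R_i$, then $K(\gamma)\ge n-O(\eta)$.*

*(b) If the family is separated, every model $s$ of $P$ on $H$ satisfies $K(\gamma)\le(r-1)\Delta(s)+O(n/\log n)$.*

*Proof.* (a) By Lemma 10(b), $F(y)$ divides $g_i\Gamma_{R_i}$ for each $i$, with $K(g_i)=O(\eta)$. So it divides $\gamma\prod_ig_i$, and $K(F(y))\le K(\gamma)+O(\eta)$. Now apply Lemma 10(a).

(b) For each node $j$ of $H$, some $R_i$ misses its scope. By Lemma 8, we can sample $\Phi_{R_i}$ using only $s_{-j}$. Enumerating coin sequences then computes the quantities of $R_i$ to any precision. In the Gaussian case we use the bounded expectations $\mathbb E\cos\langle z,X\rangle=\exp(-z^\top\Sigma z/2)$.

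The quantities are fractions with $O(n)$ bits, so given $n$ we recover them exactly, and with them $\Gamma_{R_i}$. Since $\gamma$ divides $\Gamma_{R_i}$, we have $K(\gamma\mid s_{-j})=O(n/\log n)$. Apply Lemma 9. ∎

### A.3 IDENTIFIABILITY

**Lemma 12 (No Sharing Forces Emulation).** *Let $H$ be reduced and pass test (I). Assume:*

**(S)** *no irreducible polynomial occurs in a quantity of every member of a separated family.*

*Then $G\preceq H$.*

*Proof.* We regard each $\Phi_R$ as a function of $\theta$, and call it *polynomial* if its quantities are polynomials in $\theta$.

A rational function of $\theta$ is a polynomial exactly when its reduced denominator in $Y$ is a constant times a monomial in the $q_u$. For the "if" direction, set all $q_u=1$. Moreover, if a polynomial has degree $e\ge1$ in $\theta_u$, then $q_u^e$ divides that denominator. So (S) implies:

**(S′)** If $\Phi_{R_1},\dots,\Phi_{R_p}$ are polynomial and all depend on $\theta_u$, then some scope of $H$ meets every $R_i$.

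For disjoint $R,I\subseteq V$, define a law $P[R\,|\,I]$ as follows. In the true model, replace the nodes of $I$ by independent draws from $\mu$. Keep the coordinates in $R\cup I$, and redraw all others independently from $\mu$. This law is polynomial. It depends only on the parameters of the nodes in

$$T(R\,|\,I)=\{u: G\text{ has a directed path from }u\text{ to }R\text{ avoiding }I\}.$$

We also use *path settings* of $\theta$. Given a directed path from $u$ to $v$, make all nodes off the path neutral, and let $u$ ignore its parents. Let each later node on the path depend only on its predecessor. In the Gaussian family, give that edge coefficient 1. In the categorical family, let the probability of state 1 take two different values, according to whether the predecessor is in state 1.

In a path setting, changing only $\theta_u$ can change the law of $X_v$. Also, $X_u$ and $X_v$ have nonzero covariance, where in the categorical case we mean the indicators of state 1.

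We now prove by induction on the two rules that, as functions of $\theta$,

$$\Phi_R=P[R\,|\,I]\quad\text{for some }I\subseteq V\setminus R. \tag{1}$$

This holds for $V$ with $I=\emptyset$, and deletions preserve it. Assume (1) for $R$, and let $R=D\sqcup D'$ be a split. The family $\{D,D'\}$ is separated.

*Step 1: $\Phi_D$ and $\Phi_{D'}$ are polynomial.*

In the categorical case, $\varphi_D(x)\varphi_{D'}(x)=\varphi_R(x)$ is a nonzero polynomial. Suppose one factor is not a polynomial. Then an irreducible polynomial other than the $q_u$ divides its denominator. It must divide the numerator of the other factor, contrary to (S).

In the Gaussian case, the initial segments of $R$ are reachable by deletions and have polynomial laws. They inherit the split, with the same conditionals $p_v$. Adding one node to the segment changes the law of only one side. By induction on the segment and by symmetry, we may therefore assume that $\Phi_{D'}$ is polynomial.

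Let $E=V\setminus R$. Solve the regression equations $p_v$ separately for $D$ and for $D'$. Under $\Phi_R$ this gives

$$X_D=MX_{D'}+NX_E+\zeta,\qquad X_{D'}=M'X_D+N'X_E+\zeta',$$

where $X_E,\zeta,\zeta'$ are independent. Let $\Omega,\Omega'$ be the covariances of $\zeta,\zeta'$.

The law $\Phi_D$ is given by the first equation with standard normal inputs. So $M$ and $N$ are blocks of its covariance, its determinant is $\det\Omega$, and it is polynomial exactly when $M,N,\Omega$ are. The same holds for $D'$, so $M',N',\Omega'$ are polynomial.

Thus $\zeta'$ is a linear function of $X$ with polynomial coefficients. Under $\Phi_R$, both

$$W=\mathrm{Cov}(X_{D'},\zeta')=(\mathrm{Id}-M'M)^{-1}\Omega'\qquad\text{and}\qquad \mathrm{Cov}(X_D,\zeta')=MW$$

are therefore polynomial. The matrix $M'M$ is strictly triangular, so $\det W=\det\Omega'$ and

$$M=(MW)\,\mathrm{adj}(W)/\det\Omega' .$$

If an entry of $M$ were not polynomial, an irreducible factor of its denominator would occur in $\det\Omega'$, contrary to (S). So $M$ is polynomial. Then so are $N=\mathrm{Cov}(X_D-MX_{D'},X_E)$ and $\Omega=\mathrm{Cov}(X_D-MX_{D'}-NX_E)$.

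*Step 2: $\Phi_D=P[D\,|\,I\cup D']$.*

Let $A$ and $A'$ be the sets of true nodes on whose parameters $\Phi_D$ and $\Phi_{D'}$ depend. They are disjoint by (S′).

Let $u\in T(D\,|\,I\cup D')$. Choose a path from $u$ to some $v\in D$ whose only node in $R\cup I$ is $v$. In its path setting, $\Phi_R=P[R\,|\,I]$ is a product measure in which every coordinate but $v$ has law $\mu$. Hence $\Phi_D=\Phi_R$ in this setting, and this law varies with $\theta_u$. So $T(D\,|\,I\cup D')\subseteq A$. The symmetric argument gives, in particular, $D'\subseteq A'$.

Given $\theta$, let $\bar\theta$ agree with $\theta$ on $A$ and be neutral elsewhere. Then $\Phi_{D'}(\bar\theta)$ equals its value at the all-neutral parameter, which is $\mu^V$. Therefore

$$\Phi_D(\theta)=\Phi_D(\bar\theta)=\Phi_R(\bar\theta)=P_{\bar\theta}[R\,|\,I]=P_{\bar\theta}[D\,|\,I\cup D']=P_\theta[D\,|\,I\cup D'].$$

The fourth equality holds because the nodes of $D'$ are neutral under $\bar\theta$. The fifth holds because $T(D\,|\,I\cup D')\subseteq A$. This proves (1).

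*Step 3: emulation.*

Since $H$ is reduced, every singleton is reachable. By (1), $\Phi_{\{v\}}=P[v\,|\,I_v]$ for some $I_v$. Let $v\in N_u$, witnessed by a path that avoids $\mathrm{pa}_H(v)$.

Suppose this path meets $I_v$, and let $w$ be its last node in $I_v$. The covariance of $X_w$ and $X_v$ under $P[v\,|\,I_v]$ is a polynomial, and it is nonzero by the path setting from $w$ to $v$. By Lemma 10(a) it does not vanish at $y$. This contradicts (I).

So the path avoids $I_v$, and its path setting shows that $\Phi_{\{v\}}$ depends on $\theta_u$. This holds for every $v\in N_u$. By (S′), one scope of $H$ contains $N_u$. ∎

*Proof of Theorem 3.* (a) Let $s_u$ be a fixed sampler with $(a_u,q_u)$ built in. Then $\sum_uK(s_u)\le tn+O(\log n)$ and $K(s)\ge tn-d-O(1)$. Apply Proposition 2.

(b) By Propositions 1 and 2, we may replace $H$ by $H^\dagger$ at a cost of $O(1)$. Let $s$ be any model of $P$ on this reduced network, which has $r$ nodes. Test (I) holds by Lemma 8, since in the experiment on $\{v\}$ the node $v$ reads only its parents. By Lemma 12, (S) fails. Both parts of Lemma 11 then apply to one family, and give

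$$(r-1)\Delta(s)\ge n-O(\eta).$$

There are finitely many candidates, so the claim follows for all sufficiently small $c$. ∎

*Proof of Corollary 4.* By Theorem 3 and Proposition 1, $G^\dagger$ is accepted, and every accepted reduced $H$ has all the faces of $G^\dagger$. Suppose $H$ has no other faces. The endpoints of an edge of the reduced network $G^\dagger$ do not form a face, so $H$ has every edge of $G^\dagger$. ∎

*Proof of the Remark.* We always have $L(H;P)\ge K(P)+\Delta(H;P)-O(\log n)$. If $G\preceq H$, then

$$L(H;P)\le tn+O(\log n)\le K(P)+K(y\mid P)+d+O(\log n).$$

This proves the first claim.

In the stated Gaussian class, Lemma 8 with $H=G$ recovers the coefficients of the edges within $V$ from $P$. Subtract their contributions from the variables. The residual covariance of two children of a confounder is then the product of two loadings and the variance of that confounder. So each of these three numerators occurs in a rational function whose value is computable from $P$. Each $q_u$ occurs in an entry of $P$. By Lemma 10(b), all these integers cost $O(\eta)$ bits given $P$, and the noise variances then follow. ∎

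*Proof of Theorem 7.* If $H$ passes (II), then Lemma 11(a) implies (S). If it also passes (I), then $G\preceq H$ by Lemma 12.

Conversely, let $G\preceq H$. Then $H$ has a model with $\Delta(s)\le d+O(\log n)$, so (I) holds. For a separated family, Lemma 11(b) gives $K(\gamma)=O(\eta)$. The integer $\gamma$ divides the value at $y$ of a fixed nonzero polynomial, namely the product of the numerators and denominators of the nonzero quantities of $R_1$. By Lemma 10(c), $\log\gamma=O(\eta)\le n/2$ for small $c$. So (II) holds, and Corollary 4 completes the proof. ∎

### A.4 LIMITS

*Proof of Theorem 5.* Let $J=H^\dagger$ with $G\preceq J$. Below, closures, scopes and reachability refer to $H$, and $N_u$ refers to the pair $(G,J)$. For each true node $u$, choose a node $\pi(u)$ of $H$ with $N_u\subseteq\mathrm{sc}^\dagger(\pi(u))$. We construct a model on $H$ that stores $\theta_u$ only at $\pi(u)$.

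*Step 1: kernels.* Realize each true mechanism by a random table $\xi_u$, with an independent entry for each parent configuration. As in Proposition 2, $X_v=\psi_v(X_{\mathrm{pa}_J(v)},\xi)$, where $\psi_v$ runs the true equations of the nodes $u$ with $v\in N_u$. Put

$$Q_R(x)=k^{|R|}\Pr\big(\psi_v(x_{\mathrm{pa}_J(v)},\xi)=x_v\text{ for all }v\in R\big).$$

This is a polynomial in $\theta$, and $Q_V$ is the density of $P$. At the neutral parameter $\theta^\circ$ we have $Q_R=1$. Indeed, the last node of $R$ in a topological order of $G$ reads a uniform entry of a table that the others do not use, and we can induct on $|R|$.

Let $R$ be reachable and $v\in R$. Since $\langle v\rangle\subseteq R$, we have $\mathrm{pa}_J(v)\subseteq\mathrm{pa}_H(R)$. For the same reason, $\psi_v$ uses $\xi_u$ only if the scope of $\pi(u)$ meets $R$. Hence:

(i) $Q_R$ involves only $x_{R\cup\mathrm{pa}_H(R)}$ and those $\theta_u$ for which the scope of $\pi(u)$ meets $R$;

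(ii) if $v\in R$ has no child in $R$, the mean of $Q_R$ over $x_v$ is $Q_{R\setminus v}$;

(iii) $Q_R=Q_DQ_{D'}$ for every split of $R$.

*Step 2: expansion.* Call a nonempty connected reachable set *intrinsic*. For intrinsic $S$, define $w_S$ recursively by

$$Q_S=\sum_{\mathcal F}\ \prod_{S'\in\mathcal F}w_{S'}, \tag{2}$$

where $\mathcal F$ ranges over the families of pairwise disjoint intrinsic subsets of $S$, including the empty family. By (iii), the same expansion holds for every reachable set. By induction, $w_S$ satisfies (i) and vanishes at $\theta^\circ$.

We claim that $w_S$ has mean zero over $x_v$ whenever $v\in S$ has no child in $S$. Average (2) over $x_v$. By (ii), the left side becomes $Q_{S\setminus v}$. The terms whose family does not cover $v$ do not involve $x_v$, and they also sum to $Q_{S\setminus v}$. In every other term, only the member containing $v$ involves $x_v$. If that member is not $S$, the term has mean zero by induction. The claim follows.

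*Step 3: local factors.* We write each $w_S$ as a finite sum of terms $\prod_{v\in S}h_v$. Each $h_v$ will have mean zero over $x_v$. It will depend only on $x_v$, on $x_{\mathrm{pa}_H(v)}$, and on parameters $\theta_u$ with $v\in\mathrm{sc}_H(\pi(u))$.

Expand $w_S$ in monomials in $\theta-\theta^\circ$, all of which are nonconstant. By Step 2, each coefficient is a sum of products $\prod_{i\in S\cup\mathrm{pa}_H(S)}g_i(x_i)$ of rational-valued functions, with $g_i$ of mean zero whenever $i\in S$ has no child in $S$. Let $e=(k-1,-1,\dots,-1)$, which has mean zero and never vanishes. Distribute the factors as follows.

* A node $i\in S$ with no child in $S$ keeps $g_i(x_i)$.
* Any other $i\in S$ takes $e(x_i)$ and passes $g_i(x_i)/e(x_i)$ to a child in $S$.
* A node $i\notin S$ passes $g_i(x_i)$ to a child in $S$.
* A coordinate of $\theta_u-\theta_u^\circ$ goes to a node of $S\cap\mathrm{sc}_H(\pi(u))$, which exists by (i).

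In each term, choose one node that received a parameter. Multiply its factor by $\delta^{1-|S|}$, and multiply all other factors by $\delta$. Index the terms, over all $S$, by $\alpha$, with supports $S_\alpha$ and factors $h_{\alpha,v}$. For a small rational $\delta>0$ and $\|\theta-\theta^\circ\|_\infty<\delta^m$, we have $\sum_\alpha|h_{\alpha,v}|<1$ for every $v$.

*Step 4: the model.* For each $\alpha$, choose a spanning tree of $S_\alpha$ whose edges are faces of $H$. For each tree edge $f$, a confounder whose scope contains $f$ outputs an independent uniform sign $\sigma_{\alpha,f}$. Each confounder also outputs the parameters assigned to it. Node $v$ takes the value $x_v$ with probability

$$\frac1k\Big(1+\sum_{\alpha:\,v\in S_\alpha}h_{\alpha,v}\prod_{f\ni v}\sigma_{\alpha,f}\Big).$$

By Step 3, this is a valid mechanism on $H$.

The density of $X$ is the expectation, over the signs, of the product of the brackets. When we expand this product, each node picks either $1$ or one term $\alpha$. The expectation vanishes if some edge of the tree of $\alpha$ has exactly one endpoint picking $\alpha$. So each $\alpha$ must be picked by all of $S_\alpha$ or by none of it. The remaining sum is (2) for the set $V$, which is $Q_V$.

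The model therefore produces $P$ exactly. Each pair $(a_u,q_u)$ is stored once, and all other code is fixed, so $\Delta(s)\le d+O(\log n)$. Intersecting the neighborhoods over the finitely many $H$, and using Theorem 3(b), gives the equivalence. Every $H$ with $H^\dagger=G^\dagger$ is accepted because $G\preceq G^\dagger$.

*Step 5: dependence on the reduction.* Suppose $G_1^\dagger=G_2^\dagger$, and $G_1\preceq J$ for a reduced $J$. Generate $P$ from $G_2$ with $(\log n)$-typical parameters in its neighborhood, which exist by counting. Since $G_2\preceq G_1^\dagger$, Step 4 gives $\Delta(G_1;P)=O(\log n)$. By Proposition 2, the same holds for $J$. Theorem 3(b) then gives $G_2\preceq J$. By symmetry, $G_1$ and $G_2$ have the same reduced emulators. ∎

### A.5 FINITE PRECISION

*Proof of Proposition 6.* For (a), store $b_u$ at node $u$ and use the construction of Proposition 2. The same construction lets us assume in (b) that $H$ is reduced.

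For $\beta\in\{0,1\}^\ell$, write $\theta^\beta=(\theta_u^{\beta_u})_u$. Suppose $\Phi_R$ depends on $\theta_u$ and $\beta_u\ne\beta'_u$. Then $\Phi_R(\theta^\beta)-\Phi_R(\theta^{\beta'})$ is a nonzero rational function of the fixed parameters, since only its first term involves $\theta_u^{\beta_u}$. Exclude the zeros of these functions. Also exclude the zeros, at each $\theta^\beta$, of the finitely many nonzero covariances in Step 3 of Lemma 12.

The map $P\mapsto\Phi_R$ is continuous at positive $P$. For small $\varepsilon$, Lemma 8 therefore shows that the model's experiment on $R$ at index $i$ determines $b_u(i)$, whenever $\Phi_R$ depends on $\theta_u$. Given $n$, the string $b_u$ is then computable from the programs whose scopes meet $R$.

We have $K(b_u)\ge n-d-O(\log n)$. If $\Delta(s)<4cn$ with $c$ small, Lemma 9 thus gives (S′), even without its polynomiality hypothesis. Steps 2 and 3 of Lemma 12 now apply. In Step 3, a path that meets $I_v$ would give a covariance that is bounded away from zero for $P_i$ but zero for the model, which is impossible for small $\varepsilon$. Hence $G\preceq H$, a contradiction.

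Finally, $\Phi_V$ depends on every $\theta_u$. So $K(s)\ge K(b)-O(\log n)$, and $\sum_jK(s_j)=K(s)+\Delta(s)\ge \ell n+cn$. ∎
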